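# A short proof and a correction of the Schwarz bound for discontinuous virtual elements on John subdomains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvo and Herrera state the bound $C(1+\log(H/h))(1+H/\delta)$ for a two-level overlapping Schwarz preconditioner for discontinuous virtual elements in the plane. We give a short, self-contained analysis based on nodal values. It assumes shape-regular polygonal meshes, a quasi-monotone coefficient, John subdomains with boundedly many edges, and the usual conditions on the overlap. We prove the bound $C(1+\log(H/h))(1+H/\delta+\Lambda)$, where $\Lambda$ is the largest local energy of a coarse basis function. The term $\Lambda$ disappears whenever the coarse estimate quoted by Calvo and Herrera is valid. It also disappears for discrete harmonic extensions if the endpoints of each subdomain edge are at distance at least $c\delta$. For polynomial extensions it disappears on conforming triangular or rectangular partitions, and for minimal overlap if the perimeters are $O(H)$. It cannot be removed in general: for every fixed polynomial degree, a brick partition with $H/\delta$ fixed has condition number at least $c\sqrt{H/h}$.

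**Key words.** Discontinuous Galerkin methods, virtual element methods, overlapping Schwarz methods, John domains

## 1. Introduction

This paper concerns the two-level preconditioner of Calvo and Herrera [6] for a discontinuous virtual element discretization of

$$-\nabla\cdot(\rho\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^2$ is a polygonal domain, $f\in L^2(\Omega)$, and $\rho>0$ is constant on each subdomain. Their main result [6, Theorem 4.2] states that, for quasi-monotone $\rho$,

$$\kappa(B_{ad}^{-1}B)\le C\Big(1+\log\frac Hh\Big)\Big(1+\frac H\delta\Big), \tag{1.2}$$

with $C$ independent of the subdomain size $H$, the mesh size $h$, the overlap $\delta$, the number of subdomains and $\rho$.

The discretization is a weighted form of that of Brezzi and Marini [3]. Overlapping Schwarz theory on John subdomains is due to Dohrmann, Klawonn and Widlund [8]. Dohrmann and Widlund [9] obtained (1.2) for conforming elements with one coarse function per vertex, assuming uniform subdomains and a condition on edge lengths. Calvo [4, 5] carried this coarse space over to virtual elements and replaced discrete harmonic extensions by polynomial projections. For discontinuous methods, see [7, 11]. A common approach is to split off a conforming function and apply a conforming result to it, as in [1, 13].

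The proof in [6] follows that approach. It builds a conforming approximation by weighted averaging, estimates it in $L^2$ and $H^1$ through an eigenvalue problem at each node, and quotes two estimates from [4]. It then splits the remainder into three terms, each with its own argument on the overlap.

Our proof rests on one inequality, (5.4), for the length of an interval containing the values of a function on a subdomain. The contributions are as follows.

(i) Under Assumptions A1–A6 below, we prove (1.2) with an added term $\Lambda$, the energy of the coarse basis, for any extension of the coarse boundary data that preserves constants. No conforming approximation and no $L^2$ estimate on subdomains is needed. The discrete Sobolev inequality is proved directly for discontinuous functions, and a truncation replaces the three-term splitting.

(ii) We obtain (1.2) itself whenever the coarse estimate quoted in [6] holds. We also prove (1.2) outright for discrete harmonic extensions, under a condition on edge lengths, and for polynomial extensions in two cases. These are the cases of Theorem 4.1.

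(iii) We show that (1.2) is false for polynomial extensions of fixed degree on some very regular partitions. Thus [6, Theorem 4.2] cannot be proved as printed, and a restriction such as those in (ii) is necessary.

Apart from elementary facts, the only result we quote is the variational identity (4.1) for additive Schwarz operators.

Sections 2 and 3 fix the assumptions and the discretization. Section 4 defines the preconditioner and states the results. The bound is proved in Section 5, the counterexample occupies Section 6, and Section 7 closes with some remarks.

## 2. Discontinuous Galerkin methods

### 2.1. Notation and assumptions

Let $\mathcal T_h$ be a mesh of polygons $E$ with diameters $h_E$. The set $\mathcal N_E$ consists of all mesh nodes on $\partial E$, including hanging nodes and nodes on $\partial\Omega$. An edge joins two consecutive nodes of an element. The elements having $x$ as a node form the set $\mathcal T_x$.

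The subdomains $\Omega_1,\dots,\Omega_N$ are unions of elements and partition $\Omega$. On $\Omega_i$ we have $\rho=\rho_i$. Let $H_i$ be the diameter of $\Omega_i$ and $h_i$ its smallest element diameter. A *subdomain edge* is a maximal arc shared by two subdomain boundaries. The endpoints of subdomain edges that do not lie on $\partial\Omega$ form the vertex set $S_{\mathcal V}$.

Adding layers of elements to $\Omega_i$ gives $\Omega_i'$, with overlap $\delta_i$. Let $Z_i$ be the union of the closed elements outside $\Omega_i'$, which we take to be nonempty. Put

$$\Sigma_i=\Omega_i\cap\bigcup_{j\ne i}\Omega_j',\qquad \frac Hh=\max_i\frac{H_i}{h_i},\qquad \frac H\delta=\max_i\frac{H_i}{\delta_i},\qquad \omega=1+\log\frac Hh .$$

The first four assumptions are those listed in [6].

- **A1.** Each element $E$ is star-shaped with respect to a disc of radius $\gamma h_E$.
- **A2.** Distinct nodes of $E$ are at least $\gamma'h_E$ apart.
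- **A3.** Adjacent elements have comparable diameters.
- **A4.** The coefficient is quasi-monotone. For each node $x\notin\partial\Omega$, fix $E_x\in\mathcal T_x$ on which $\rho$ is largest. Every $E\in\mathcal T_x$ is joined to $E_x$ by a path in $\mathcal T_x$ along which consecutive elements share an edge and $\rho$ does not decrease. For $x\in\partial\Omega$, there is such a path from $E$ to an element with an edge on $\partial\Omega$.

The next two describe the subdomains, with a fixed constant $K\ge1$.

- **A5.** Each $\Omega_i$ is a simple polygon with at most $K$ subdomain edges, and is a John domain. That is, there is $c_i\in\Omega_i$ such that every $x\in\Omega_i$ is joined to $c_i$ by a curve $\sigma:[0,1]\to\Omega_i$, with $\sigma(0)=x$ and $\sigma(1)=c_i$, satisfying
$$|\sigma(t)-\sigma(s)|\le KH_i|t-s|,\qquad \operatorname{dist}(\sigma(t),\partial\Omega_i)\ge tH_i/K .$$
- **A6.** Each $\Omega_i$ meets at most $K$ of the sets $\Omega_j'$, and $|\Sigma_i|\le KH_i\delta_i$. Moreover, $\operatorname{dist}(\Omega_j,Z_j)\ge\delta_i/K$ if $j=i$ or if $\Omega_j$ shares a subdomain edge with $\Omega_i$.

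**Remark 2.1.** Assumptions A5 and A6 are not listed in [6]. The conditions of A6 are used in its stable decomposition, the last one as a gradient bound for the partition of unity. John domains are the standard setting [8] for the discrete Sobolev inequality that it quotes. Some condition on shape is unavoidable: for $N$ parallel strips with $h\approx\delta\approx1/N$, the coarse space is trivial and $\kappa$ grows like $N^2$.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants in A1–A6 and on the parameters $c_1,c_2,\gamma_h,k$ introduced below. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

Joining the nodes of $E$ to the centre of the disc in A1 cuts $E$ into shape-regular triangles of size comparable to $h_E$. Consequently $|E|\approx h_E^2$, each element has boundedly many nodes, and each node belongs to boundedly many elements.

### 2.2. Jumps and averages

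On an edge $e$ shared by $E^+$ and $E^-$, let $n_e$ be the unit normal pointing out of $E^+$, and set

$$[v]=v^+-v^-,\qquad \{v\}=\tfrac12(v^++v^-),\qquad \rho_e=\frac{2\rho^+\rho^-}{\rho^++\rho^-}.$$

On a boundary edge, set $[v]=\{v\}=v^+$ and $\rho_e=\rho^+$. The weighted flux average of [6] equals $\rho_e\{\nabla v\}\cdot n_e$. On interior edges,

$$\min(\rho^+,\rho^-)\le\rho_e\le2\min(\rho^+,\rho^-). \tag{2.1}$$

## 3. Discontinuous virtual methods

### 3.1. The space and the discretization

A function $v$ belongs to $V_h$ if each restriction $v_E$ is continuous on $\overline E$, linear on each edge and harmonic in $E$. Its degrees of freedom are the values $v_E(x)$, $x\in\mathcal N_E$, and $I^h$ denotes elementwise nodal interpolation. Everything below remains valid if the degrees of freedom on $\partial\Omega$ are fixed at zero.

Let $\Pi$ be the elementwise $H^1$ projection onto linear polynomials, and put

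$$\hat a^E(u,v)=\rho_E(\nabla\Pi u,\nabla\Pi v)_E+S^E(u-\Pi u,v-\Pi v).$$

The symmetric form $S^E$ satisfies $c_1\rho_E|v|_{H^1(E)}^2\le S^E(v,v)\le c_2\rho_E|v|_{H^1(E)}^2$ when $\Pi v=0$. Hence $\hat a^E(v,v)\approx\rho_E|v|_{H^1(E)}^2$. The discrete form, with matrix $B$, is

$$B_h(u,v)=\sum_E\hat a^E(u,v)+\sum_e\rho_e\int_e\Big(\frac{\gamma_h}{|e|}[u][v]-\{\nabla\Pi u\}\cdot n_e\,[v]-\{\nabla\Pi v\}\cdot n_e\,[u]\Big).$$

### 3.2. Continuity and coercivity

Let $\operatorname{osc}_Ev$ be the difference between the largest and smallest nodal values of $v_E$. By the maximum principle, it is also the oscillation of $v_E$ on $\overline E$. Let $J_ev$ be the maximum of $|[v]|$ on $e$, which is attained at an endpoint. Define

$$Q(v)=\sum_E\rho_E(\operatorname{osc}_Ev)^2+\sum_e\rho_e(J_ev)^2 .$$

The following equivalence is standard, and we include its proof.

**Lemma 3.1.** *For $v\in V_h$ we have $|v|_{H^1(E)}\approx\operatorname{osc}_Ev$. There is $\gamma_*$, depending only on $\gamma,\gamma',c_1,c_2$, such that $B_h(v,v)\approx Q(v)$ if $\gamma_h\ge\gamma_*$.*

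*Proof.* Use the triangles of Section 2.1. Consider the piecewise linear function that equals $v_E$ on $\partial E$ and $\min v_E$ at the centre. Its gradient is $\lesssim h_E^{-1}\operatorname{osc}_Ev$, so Dirichlet's principle gives $|v|_{H^1(E)}\lesssim\operatorname{osc}_Ev$.

Conversely, let $T$ be the triangle with base $e=[x,y]$, and let $\bar v_T$ be the mean of $v$ on $T$. Since $v_E$ is linear on $e$, the trace and Poincaré inequalities on $T$ give

$$|v_E(x)-v_E(y)|^2\lesssim|e|^{-1}\|v_E-\bar v_T\|_{L^2(e)}^2\lesssim|v|_{H^1(T)}^2 .$$

Summing over the edges of $E$ proves the first claim.

Let $X^2$ and $Y^2$ be the two sums in $Q(v)$. The volume terms of $B_h(v,v)$ are comparable to $X^2$, and the penalty terms to $\gamma_hY^2$. Also $|\nabla\Pi v_E|\le|E|^{-1/2}|v|_{H^1(E)}\le Ch_E^{-1}\operatorname{osc}_Ev$. By (2.1) and the Cauchy–Schwarz inequality, the flux terms are at most $CXY$ in absolute value. These constants do not involve $\gamma_h$, so Young's inequality completes the proof. ∎

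From now on $\gamma_h\ge\gamma_*$ is fixed.

## 4. Two-level overlapping Schwarz methods

### 4.1. Coarse space

For $z\in S_{\mathcal V}$, define $\psi_z$ at the nodes of the subdomain boundaries as in [4, 9]. On a subdomain edge with endpoints $z$ and $z'$, let

$$\psi_z(x)=\min\Big\{1,\max\Big\{0,\frac{(x-z')\cdot(z-z')}{|z-z'|^2}\Big\}\Big\}.$$

On the other subdomain edges and on $\partial\Omega$, let $\psi_z=0$. Extend $\psi_z$ linearly along mesh edges and harmonically into each subdomain. Then $0\le\psi_z\le1$. If both endpoints of a subdomain edge belong to $S_{\mathcal V}$, their two functions add up to $1$ on that edge.

### 4.2. Extension operators

An *extension operator* $R_0^T$ is given by a linear rule on each $\Omega_i$. The rule extends nodal values on $\partial\Omega_i$ to a continuous virtual element function on $\Omega_i$, and it extends a constant by the same constant. There are two main examples.

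- The *discrete harmonic extension* minimizes $\sum_{E\subset\Omega_i}\hat a^E(v,v)$.
- The *polynomial extension* of fixed degree $k\ge2$ is the one in [6, Section 4.3]. At the interior nodes of $\Omega_i$ it takes the values of $\Pi^\nabla_{\Omega_i,k}\psi_z$. This is the $H^1(\Omega_i)$ projection of $\psi_z$ onto polynomials of degree at most $k$, normalized to have the same mean as $\psi_z$.

We write

$$\Psi_z=R_0^T\psi_z,\qquad V_0=\operatorname{span}\{\Psi_z:z\in S_{\mathcal V}\}\subset V_h,\qquad \Lambda=\max_{i,z}|\Psi_z|_{H^1(\Omega_i)}^2 .$$

### 4.3. Local spaces

For $1\le j\le N$, the space $V_j$ consists of the functions in $V_h$ whose degrees of freedom vanish at all nodes in $Z_j$.

### 4.4. Algorithm

With exact solvers, $P_{ad}=B_{ad}^{-1}B$ is the sum of the $B_h$-orthogonal projections onto $V_0,\dots,V_N$. When these spaces span $V_h$, the operator $P_{ad}$ is invertible and [18, Lemma 2.5]

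$$B_h(P_{ad}^{-1}u,u)=\min\Big\{\sum_{j=0}^NB_h(v_j,v_j):\ u=\sum_{j=0}^Nv_j,\ v_j\in V_j\Big\}. \tag{4.1}$$

**Theorem 4.1.** *Let A1–A6 hold and let $\gamma_h\ge\gamma_*$. For every extension operator,*

$$\kappa(B_{ad}^{-1}B)\le C\Big(1+\log\frac Hh\Big)\Big(1+\frac H\delta+\Lambda\Big), \tag{4.2}$$

*with $C$ independent of $N$, $H$, $h$, $\delta$ and $\rho$. The term $\Lambda$ may be omitted, so that (1.2) holds, in each of the following cases.*

*(a) For all $i$ and all $\chi\in V_h\cap H_0^1(\Omega)$,*

$$\Big|\sum_{z\in S_{\mathcal V}}\chi(z)\Psi_z\Big|_{H^1(\Omega_i)}^2\le K\omega\,|\chi|_{H^1(\Omega_i)}^2 . \tag{4.3}$$

*(b) The extension is discrete harmonic, and the endpoints of every subdomain edge of each $\Omega_i$ are at least $\delta_i/K$ apart.*

*(c) The extension is polynomial, and each $\Omega_i$ is a triangle or a rectangle whose subdomain edges are full sides.*

*(d) The extension is polynomial, and $|\partial\Omega_i|\le KH_i$ and $\delta_i\le Kh_i$ for all $i$.*

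The proof in [6] relies on (4.3), which is quoted there as part of Lemma 5.9. Case (a) therefore gives the conclusion of [6] wherever that input is valid. The next result shows that it is not always valid.

**Theorem 4.2.** *Fix $k\ge2$, and use the polynomial extension of degree $k$ with $\rho=1$ on the unit square. There is a sequence of meshes and partitions satisfying A1–A6 with uniform constants, with $H/\delta$ fixed and $H/h\to\infty$, for which*

$$\kappa(B_{ad}^{-1}B)\gtrsim(H/h)^{1/2}.$$

## 5. Technical tools

Let $Q_i(v)$ be the part of $Q(v)$ coming from the elements of $\Omega_i$ and the edges between two such elements. All its weights equal $\rho_i$, and $\sum_iQ_i\le Q$.

The first lemma is a discrete Sobolev inequality. For continuous functions on John domains, see [8]; for piecewise polynomials, see [2]. We prove it by averaging over curves, in the spirit of Reshetnyak's integral representation [17] and the method of random paths [14].

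**Lemma 5.1.** *For $v\in V_h$, we have $\rho_i\big(\sup_{\Omega_i}v-\inf_{\Omega_i}v\big)^2\lesssim\omega\,Q_i(v)$.*

*Proof.* Scale so that $H_i=1$. For $E\subset\Omega_i$, put $g_E=\operatorname{osc}_Ev+\sum_eJ_ev$, where $e$ runs over the edges of $E$ not contained in $\partial\Omega_i$. Then $\rho_i\sum_Eg_E^2\lesssim Q_i(v)$.

Fix a point $x$ inside an element of $\Omega_i$, and let $\sigma$ be its John curve. For $\xi$ in the disc $D=\{|\xi|<1/K\}$, set

$$\sigma_\xi(t)=\sigma(t)+t\xi .$$

This curve stays in $\Omega_i$, is $2K$-Lipschitz, and joins $x$ to $c_i+\xi$. The elements whose closures it meets are connected through edges, because all elements around a node on the curve are among them. So for almost every $\xi$, the difference $|v(x)-v(c_i+\xi)|$ is at most the sum of $g_E$ over these elements. Averaging over $D$ gives

$$|v(x)-\bar v|\le\sum_{E\subset\Omega_i}p_E\,g_E, \tag{5.1}$$

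where $\bar v$ is the mean of $v$ on $c_i+D$, and $p_E$ is the fraction of $\xi\in D$ for which $\sigma_\xi$ meets $\overline E$.

Let $r_E=\operatorname{dist}(x,E)$. We claim that $p_E\lesssim h_E/(h_E+r_E)$. This is trivial if $r_E<2Kh_E$. Otherwise, suppose that $\sigma_\xi(t)\in\overline E$. Then $t\ge r_E/(2K)$, so

$$m:=\lfloor t/h_E\rfloor\ge m_0:=\lfloor r_E/(2Kh_E)\rfloor\ge1 .$$

The point $\sigma(mh_E)+mh_E\xi$ lies within $(2K+1)h_E$ of a fixed node of $E$. For each $m$, this confines $\xi$ to a disc of radius $(2K+1)/m$. Hence $p_E\lesssim\sum_{m\ge m_0}m^{-2}\lesssim h_E/r_E$, as claimed.

For $y\in E$ we have $h_i+|y-x|\le2(h_E+r_E)$. Therefore

$$\sum_{E\subset\Omega_i}p_E^2\lesssim\sum_{E\subset\Omega_i}\frac{|E|}{(h_E+r_E)^2}\lesssim\int_{|y-x|\le1}\frac{dy}{(h_i+|y-x|)^2}\lesssim\omega .$$

Apply the Cauchy–Schwarz inequality to (5.1), and note that $\bar v$ does not depend on $x$. ∎

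The next lemma shows that the cost of splitting a function into local pieces depends only on its energy and its values on the subdomain boundaries.

**Lemma 5.2.** *Let $w\in V_h$. Suppose that $|w_E(x)|\le M_i$ whenever $E\subset\Omega_i$ and $x\in\mathcal N_E\cap\partial\Omega_i$. Then $w=\sum_{j=1}^Nv_j$, with $v_j\in V_j$ and*

$$\sum_{j=1}^NQ(v_j)\lesssim Q(w)+\frac H\delta\sum_i\rho_iM_i^2 .$$

*Proof.* Define $\tilde w\in V_h$ by truncating the degrees of freedom of $w$ on each $\Omega_i$ to $[-M_i,M_i]$. No value on $\partial\Omega_i$ changes. Hence the function $b_i$ that equals $w-\tilde w$ on $\Omega_i$ and zero elsewhere belongs to $V_i$. Both the truncation and the identity minus the truncation are $1$-Lipschitz maps of $\mathbb R$, so

$$Q(\tilde w)\le Q(w),\qquad Q(b_i)\le Q_i(w).$$

Let $d_j=\operatorname{dist}(\cdot,Z_j)$ and $\theta_j=d_j/\sum_ld_l$. On $\overline{\Omega_i}$, at most $K$ of the $d_l$ are nonzero, and their sum is at least $\delta_i/K$. For $E\subset\Omega_i$, it follows that $\operatorname{osc}_EI^h\theta_j\lesssim h_E/\delta_i$. This oscillation is zero unless $E\subset\Sigma_i$.

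Put $v_j=b_j+I^h(\theta_j\tilde w)$. Then $v_j\in V_j$ and $\sum_jv_j=w$. For $E\subset\Omega_i$ and for every edge $e$,

$$\operatorname{osc}_EI^h(\theta_j\tilde w)\le\operatorname{osc}_E\tilde w+M_i\operatorname{osc}_EI^h\theta_j,\qquad J_eI^h(\theta_j\tilde w)\le J_e\tilde w .$$

For each $E$ or $e$, the left side is nonzero for at most $K$ indices $j$. Square, multiply by the weights and sum. The result follows from $\sum_{E\subset\Sigma_i}h_E^2/\delta_i^2\lesssim|\Sigma_i|/\delta_i^2\lesssim H_i/\delta_i$. ∎

For the coarse component, we read each vertex value from the side with the largest coefficient. This device goes back to Dryja, Sarkis and Widlund [10].

**Lemma 5.3 (Stable decomposition).** *Every $u\in V_h$ can be written as $u=\sum_{j=0}^Nv_j$, with $v_j\in V_j$ and*

$$\sum_{j=0}^NQ(v_j)\lesssim\omega\Big(1+\frac H\delta+\Lambda\Big)Q(u). \tag{5.2}$$

*If (4.3) holds, then $\Lambda$ may be omitted.*

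*Proof.* For each node $x$, put $\alpha_x=u_{E_x}(x)$ if $x\notin\partial\Omega$, and $\alpha_x=0$ otherwise. Let $q_x$ be the sum of the terms of $Q(u)$ belonging to the elements of $\mathcal T_x$ and their edges. Then $\sum_xq_x\lesssim Q(u)$.

Given $E\in\mathcal T_x$, follow the path of A4, with any loops removed. If $x\in\partial\Omega$, finish by crossing the boundary edge. This bounds $|u_E(x)-\alpha_x|$ by a sum of boundedly many oscillations and jumps. By (2.1), each of them has weight at least $\rho_E$ in $q_x$. Thus

$$\rho_E|u_E(x)-\alpha_x|^2\lesssim q_x . \tag{5.3}$$

Let $I_i$ be the smallest closed interval containing the values of $u$ on $\Omega_i$ and the numbers $\alpha_x$ for all nodes $x\in\partial\Omega_i$. Let $M_i$ be its length. Lemma 5.1 and (5.3) give $\rho_iM_i^2\lesssim\omega Q_i(u)+\sum_{x\in\partial\Omega_i}q_x$, and so

$$\sum_i\rho_iM_i^2\lesssim\omega\,Q(u). \tag{5.4}$$

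Take $v_0=\sum_{z\in S_{\mathcal V}}\alpha_z\Psi_z$. If $\partial\Omega_i$ meets $\partial\Omega$, let $a_i=0$, which belongs to $I_i$. Otherwise $\sum_z\Psi_z=1$ on $\Omega_i$, and we let $a_i$ be any point of $I_i$. In both cases

$$v_0-a_i=\sum_{z\in S_{\mathcal V}\cap\partial\Omega_i}(\alpha_z-a_i)\Psi_z\quad\text{on }\Omega_i .$$

This sum has at most $2K$ terms, and its coefficients are bounded by $M_i$. Since $v_0$ has no jumps,

$$Q(v_0)\approx\sum_i\rho_i|v_0|_{H^1(\Omega_i)}^2\lesssim\Lambda\sum_i\rho_iM_i^2\lesssim\Lambda\,\omega\,Q(u). \tag{5.5}$$

At a node of $\partial\Omega_i$, the value of $v_0$ is a convex combination of numbers $\alpha_x$ with $x\in\partial\Omega_i$, so it lies in $I_i$. The values of $u$ from within $\Omega_i$ lie in $I_i$ as well. Hence Lemma 5.2 applies to $w=u-v_0$ with these $M_i$. As $Q(w)\le2Q(u)+2Q(v_0)$, estimates (5.4) and (5.5) give (5.2).

Finally, assume (4.3). Let $\chi\in V_h\cap H_0^1(\Omega)$ have the nodal values $\alpha_x$. By (5.3), $Q(\chi)\lesssim Q(u)$. Then (4.3) gives $Q(v_0)\lesssim\omega Q(u)$, which replaces (5.5). ∎

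These three lemmas suffice for (4.2) and case (a). For the other cases we estimate $\Lambda$. The argument for (b) combines the crosscut property of John discs [16], reproved below, with McShane's extension formula [15].

**Lemma 5.4.** *In case (b), $\Lambda\lesssim H/\delta$. For the polynomial extension with $|\partial\Omega_i|\le KH_i$ for all $i$, we have $\Lambda\lesssim H/h$. In case (c), $\Lambda\lesssim1$.*

*Proof.* Fix $i$ and $z$.

*Discrete harmonic extension.* Let $d(x,y)$ be the length of a shortest path from $x$ to $y$ in $\overline{\Omega_i}$. We first show that

$$|\psi_z(x)-\psi_z(y)|\le L\,d(x,y)\quad\text{for nodes }x,y\in\partial\Omega_i,\qquad L=C/\delta_i . \tag{5.6}$$

Let $\tau$ be a simple polygonal arc of length $\ell$ from $x$ to $y$, lying in $\Omega_i$ except for its endpoints. The infimum of such lengths is $d(x,y)$. The arc cuts $\Omega_i$ into two parts, and one of them, $U$, does not contain $c_i$. The John curve of any point of $U$ meets $\tau$ at some time $t$, and then $tH_i/K\le\ell$. So that point lies within $K^2\ell$ of $\tau$.

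It follows that one of the two arcs of $\partial\Omega_i$ from $x$ to $y$ has diameter $\lesssim\ell$. The endpoints of subdomain edges divide it into at most $2K+1$ pieces. On the nodes of each piece, $\psi_z$ is $(K/\delta_i)$-Lipschitz. This proves (5.6), and we may take $C\ge K$.

With $y$ running over the nodes of $\partial\Omega_i$, set

$$g(x)=\max\Big\{0,\ \max_y\big(\psi_z(y)-L\,d(x,y)\big)\Big\}.$$

By (5.6), $g=\psi_z$ at these nodes. Two nodes of $E$ can be joined through its centre, so $\operatorname{osc}_EI^hg\le2Lh_E$.

If $g(x)>0$ at a node $x$, then $x$ is at distance less than $1/L\le\delta_i/K$ from a neighbouring subdomain $\Omega_j$. By A6, all elements at $x$ then lie in $\Omega_j'$. Thus $I^hg$ vanishes on the elements of $\Omega_i$ outside $\Sigma_i$. The minimizing property of $\Psi_z$ gives

$$|\Psi_z|_{H^1(\Omega_i)}^2\lesssim|I^hg|_{H^1(\Omega_i)}^2\lesssim L^2|\Sigma_i|\lesssim H_i/\delta_i .$$

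*Polynomial extension.* Scale so that $H_i=1$, and let $p=\Pi^\nabla_{\Omega_i,k}\psi_z$. The domain $\Omega_i$ contains the disc of radius $1/K$ about $c_i$ and lies in the unit disc about $c_i$. By equivalence of norms on polynomials, $|\nabla p|+|\Delta p|\lesssim|p|_{H^1(\Omega_i)}$ on the larger disc. Since $0\le\psi_z\le1$,

$$|p|_{H^1(\Omega_i)}^2=\int_{\Omega_i}\nabla\psi_z\cdot\nabla p=\int_{\partial\Omega_i}\psi_z\,\partial_np-\int_{\Omega_i}\psi_z\,\Delta p\lesssim|p|_{H^1(\Omega_i)} .$$

Hence $|\nabla p|\lesssim1$ on that disc. Also $|p|\lesssim1$, because its mean on $\Omega_i$ lies in $[0,1]$. The nodal values of $\Psi_z$ and $p$ differ only on $\partial\Omega_i$, so Lemma 3.1 gives

$$|\Psi_z|_{H^1(\Omega_i)}^2\lesssim\sum_{E\subset\Omega_i}h_E^2+\sum_{\text{nodes }x\in\partial\Omega_i}|\psi_z(x)-p(x)|^2 .$$

The first sum is $\lesssim1$. The second has $\lesssim H_i/h_i$ terms, each $\lesssim1$. In case (c), $\psi_z$ is linear or bilinear on $\Omega_i$, so $p=\psi_z$ and the second sum vanishes. ∎

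*Proof of Theorem 4.1.* Each term of $Q$ involves only values at the nodes of one element $E$. A function in $V_j$, $j\ge1$, vanishes at these nodes unless $E\subset\Omega_j'$. So every decomposition $u=\sum_{j=0}^Nv_j$ with $v_j\in V_j$ satisfies $Q(u)\le(K+1)\sum_jQ(v_j)$. Together with Lemmas 3.1 and 5.3, the identity (4.1) gives

$$B_h(u,u)\lesssim B_h(P_{ad}^{-1}u,u)\lesssim\omega\Big(1+\frac H\delta+\Lambda\Big)B_h(u,u).$$

This proves (4.2). Case (a) follows from the last claim of Lemma 5.3. Cases (b), (c) and (d) follow from Lemma 5.4, since $H/h\le KH/\delta$ in case (d). ∎

## 6. A counterexample for the polynomial extension

The polynomial extension passes from the boundary data to a polynomial within one layer of elements. If the data have a kink, this transition costs energy of order $H/h$.

*Proof of Theorem 4.2.* Let $M$ be a large even integer, and put $\ell=1/M$ and $n=M^4$. Mesh $\Omega=(0,1)^2$ by squares of side $\ell/n$. For $0\le r<M$, cut the row $(0,1)\times(r\ell,(r+1)\ell)$ at the abscissae $m\ell$ with $0<m<M$ and $m\equiv r\pmod2$. The subdomains are bricks of size $2\ell\times\ell$, with squares at the ends of the odd rows.

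Enlarge each subdomain by $\delta=\ell/2$ in the coordinate directions, within $\Omega$. Then A1–A6 hold uniformly, $H/\delta=2\sqrt5$, and $H/h\approx M^4$.

Let $\Gamma$ be the union of the segments $\Gamma_r=(0,1)\times\{r\ell\}$, $0<r<M$. Traces on $\Gamma$ are taken from above. We show that

$$\|v\|_{L^2(\Gamma)}^2\lesssim\ell\,Q(v)\qquad\text{for all }v\in V_j,\quad 0\le j\le N. \tag{6.1}$$

*Local functions.* Let $j\ge1$. In each column of elements, $v$ vanishes outside at most $2n$ consecutive elements, and it vanishes on at least one element. By telescoping along the column, the maximum of $v^2$ there is $\lesssim n$ times the column's contribution to $Q(v)$. Multiply by the width $\ell/n$ and sum over the columns. Since at most two segments $\Gamma_r$ meet $\Omega_j'$, we obtain (6.1).

*Coarse functions.* Let $v\in V_0$. On $\Gamma_r$, the function $v$ is the piecewise linear interpolant of its values $a_m$ at the points $(m\ell,r\ell)$, with $a_0=a_M=0$. Put $D_m=a_{m-1}-2a_m+a_{m+1}$.

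For $0<m<M$, the point $(m\ell,r\ell)$ is the midpoint of a long side of one brick. Parametrize this side by $t\in[-1,1]$. On it, $v$ equals an affine function of $t$ plus $\frac12D_m|t|$. On the next row of nodes inside the brick, $v$ agrees with a polynomial in $t$ of degree at most $k$. Comparing the two rows, we see that the elements of the brick along this side contribute at least $\frac14\mu_nD_m^2$ to $Q(v)$, where

$$\mu_n=\min_{\deg p\le k}\ \sum_{s=1-n}^{n-1}\big(|s/n|-p(s/n)\big)^2 .$$

Consider the Gram matrix of $1,t,\dots,t^k,|t|$ for the inner product $\frac1n\sum_sf(s/n)g(s/n)$. It converges to their Gram matrix in $L^2(-1,1)$, which is positive definite. Hence $\mu_n\gtrsim n$ for large $n$. Different pairs $(r,m)$ use different elements, so

$$n\sum_r\sum_mD_m^2\lesssim Q(v).$$

The Dirichlet second-difference matrix has smallest eigenvalue $4\sin^2(\pi/(2M))\ge M^{-2}$. Thus $\sum_ma_m^2\le M^4\sum_mD_m^2$ on each $\Gamma_r$. Since $n=M^4$,

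$$\|v\|_{L^2(\Gamma)}^2\le\ell\sum_r\sum_ma_m^2\lesssim\ell\,Q(v),$$

which is (6.1) for $j=0$.

*Conclusion.* Let $u=I^h(\sin\pi x_1\sin\pi x_2)$. Then $Q(u)\lesssim1$ and $\|u\|_{L^2(\Gamma)}^2\gtrsim M$. In any decomposition $u=\sum_jv_j$ with $v_j\in V_j$, at most $K+1$ terms are nonzero on any element. Therefore (6.1) gives

$$M\lesssim\sum_{j=0}^N\|v_j\|_{L^2(\Gamma)}^2\lesssim\frac1M\sum_{j=0}^NQ(v_j).$$

By (4.1) and Lemma 3.1, $\lambda_{\min}(P_{ad})\lesssim M^{-2}$. Also $\lambda_{\max}(P_{ad})\ge1$, because $P_{ad}$ is a sum of orthogonal projections. Hence $\kappa\gtrsim M^2\approx(H/h)^{1/2}$. ∎

For this family, the right side of (1.2) is $O(\log M)$. So (1.2) fails, and by Theorem 4.1(a) the estimate (4.3) fails too. This statement concerns the estimate as it is quoted and used in [6]; we make no claim about [4] under its own hypotheses. The same family satisfies the edge condition in Theorem 4.1(b), so the discrete harmonic extension does give $\kappa\lesssim\log M$.

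## 7. Conclusions and final remarks

Under A1–A6, the stable decomposition reduces to (5.4). That inequality controls the coarse component at the price $\Lambda$ and the local components at the price $H/\delta$. The logarithm enters only through Lemma 5.1, and quasi-monotonicity only through (5.3). The nodal form of the energy makes truncation available, so no maximum principle for the extension operator is required.

For polynomial extensions of fixed degree, with perimeters $O(H)$ and arbitrary overlap, Theorem 4.1 and Lemma 5.4 give $\kappa\lesssim(1+\log(H/h))(H/\delta+H/h)$. Theorem 4.2 shows that a power of $H/h$ is necessary, but we have not determined the best exponent between $1/2$ and $1$.

The counterexample is asymptotic and does not conflict with the experiments in [6], where $H/h\le32$. In those experiments, the condition numbers for the polynomial and the discrete harmonic extensions remain close. For irregular subdomains with generous overlap and much finer meshes, the discrete harmonic extension is the one for which (1.2) is guaranteed, under the edge condition of Theorem 4.1(b).
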